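# A Short Proof of Greedy Optimality for a Fixed Tree of 2-Bit Planar Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Rotation Quantization (TRQ) prepares a block of cached vectors for quantization by flattening its mean with a tree of planar rotations and a Hadamard transform. Lucas, Prastakos and Mazumder proved that, for a fixed tree with angles in $\{0,\pi/4,\pi/2,3\pi/4\}$, choosing the angles greedily minimizes their mean-flatness objective. We give a simpler proof of this theorem. We compare the greedy fit directly with an arbitrary competitor, reflecting each competing angle into the quadrant of the greedy inputs. The argument is one induction whose step is a single line, and it never computes the optimum of any subtree. It applies unchanged to every fixed binary tree whose finite angle sets are closed under negation modulo $\pi$. For the balanced four-channel tree with a common finite set of at least two angles in $[0,\pi)$, we also show that this symmetry is necessary for greedy fitting to be optimal on all inputs.

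## 1. Introduction

Key–value (KV) caches account for much of the memory used in long video generation, and rotating the cached vectors can make them easier to store at low precision. TRQ [1] fits one rotation to each block of neighboring frames. Its aim is to make the block's mean nearly constant across the $d$ channels, since an asymmetric quantizer absorbs a constant into its offset. The adaptive part of the rotation is a binary tree of $d-1$ planar rotations with four possible angles each.

This leaves $4^{d-1}$ angle assignments for each tree. The main theorem of [1] states that a single greedy pass from the leaves to the root finds an optimal one. The difficulty is that the greedy rule ignores signs. A node may forward a large value whose sign causes cancellation at its parent, where a smaller value of the opposite sign would not. The original proof handles this by computing the best output of a node in closed form, deriving a recurrence for the optimum of each subtree, and showing that the greedy values satisfy that recurrence.

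Two observations make these steps unnecessary.

**(i) One competitor at a time is enough.** We fix any angle assignment and show that it never forwards a larger magnitude than the greedy fit at the same node.

**(ii) A reflection repairs the signs.** Reflecting an admissible angle in a coordinate axis gives another admissible angle, modulo $\pi$. So whichever weights the competitor uses at a node, the greedy rule has also considered those weights with the signs that suit its own inputs.

Together these prove the theorem of [1] in full, for every block mean, every fixed layout and every way of breaking ties (Theorem 1). The proof also covers unbalanced trees and other finite angle sets with the same symmetry (Corollary 1). A four-channel construction shows that the symmetry cannot simply be dropped (Proposition 1).

## 2. Related Work

**Rotations for KV-cache quantization.** QuaRot [2] uses Hadamard rotations to spread outliers across channels. PolarQuant [3] quantizes the angles of a recursive polar representation, which also pairs coordinates in a binary tree. The closest work is TRQ [1], to which the construction, the objective and Theorem 1 are due. Its proof is the only earlier one we know. We keep its reduction to the root coordinate and its insight that larger magnitudes at the children can only help the parent. Our contribution is a more direct argument for that insight.

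**Absolute norms and trees of planar norms.** Bauer, Stoer and Witzgall [4] showed that a norm on $\mathbb R^n$ depends only on the magnitudes of the coordinates exactly when it is nondecreasing in those magnitudes. Our induction step proves and uses this monotonicity for a norm whose unit ball is a regular octagon. Trees of polygonal approximations to the planar Euclidean norm also occur in the "tower of variables" of Ben-Tal and Nemirovski [5].

**Greedy comparison and sign matching.** Comparing a greedy solution with a competitor at every stage is the standard "greedy stays ahead" method [6]. Matching the signs of a codeword to those of the input is classical for sign-symmetric codes, such as Slepian's permutation codes [7]. We combine these two familiar devices. No cited result is assumed in our proofs.

## 3. Preliminaries

### 3.1. Tree of planar rotations

We follow the notation of [1]. Let $d=2^S$, and let the row vector $\boldsymbol\mu_B\in\mathbb R^d$ be the block mean. A planar rotation with angle $\theta$ on the ordered pair of coordinates $(i,j)$ acts by:

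$$
(x_i,x_j)\longmapsto(x_i\cos\theta+x_j\sin\theta,\;-x_i\sin\theta+x_j\cos\theta).
$$

Coordinate $i$ is *forwarded*, and coordinate $j$ is not used again. A *layout* $T$ splits the $d$ coordinates into ordered pairs at the first level and pairs up the forwarded coordinates at each later level. The last forwarded coordinate is in position 1.

Assigning an angle $\theta_v\in\Theta=\{0,\pi/4,\pi/2,3\pi/4\}$ to each internal node $v$ and composing the rotations gives an orthogonal matrix $\boldsymbol G$, acting on the right. Let $\mathcal G_T$ be the set of these matrices. Given an assignment, write $z_v$ for the value forwarded by $v$. At a leaf this is an entry of $\boldsymbol\mu_B$. At a node with ordered children $\ell,r$ it is:

$$
z_v=z_\ell\cos\theta_v+z_r\sin\theta_v. \tag{1}
$$

Thus $z_{\rm root}$ is the first coordinate of $\boldsymbol\mu_B\boldsymbol G$.

### 3.2. Mean flatness and greedy fitting

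Let $\boldsymbol H$ be the normalized Walsh–Hadamard matrix. It is orthogonal, and its first row is $\mathbf 1_d^\top/\sqrt d$. The mean-flatness objective is:

$$
\mathcal J_B(\boldsymbol G)=\min_{c\in\mathbb R}\|\boldsymbol\mu_B\boldsymbol G\boldsymbol H-c\mathbf 1_d^\top\|_2^2. \tag{2}
$$

Greedy fitting visits children before parents. Writing $z_v^\star$ for its forwarded values, it selects:

$$
\theta_v^\star\in\operatorname*{arg\,max}_{\theta\in\Theta}\,(z_\ell^\star\cos\theta+z_r^\star\sin\theta)^2. \tag{3}
$$

Ties may be broken arbitrarily. We denote the resulting matrix by $\boldsymbol G_\star$.

## 4. Method

### 4.1. Reflecting the competing angle

Suppose the greedy inputs to a node are at least as large in magnitude as a competitor's. Applying the competitor's angle $\theta$ to the greedy inputs may cause cancellation. However, the angles $\pm\theta$ and $\pi\pm\theta$ give all four vectors $(\pm\cos\theta,\pm\sin\theta)$. One of these lies in the same closed quadrant as the greedy input pair, so that the two terms in Eq. (1) add without cancellation.

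**Example.** Take $\boldsymbol\mu_B=(4,-3,-4,3)$ with pairs $(1,2)$, $(3,4)$ and then $(1,3)$. A competitor using the angles $0,\pi/2,\pi/4$ sends $(4,3)$ to the root and outputs $7/\sqrt2$. Greedy fitting sends $(-7/\sqrt2,\,7/\sqrt2)$ to the root. On this pair the competitor's angle $\pi/4$ gives $0$, but its reflection $3\pi/4$ gives $7$.

### 4.2. Global optimality for a fixed tree

**Theorem 1** (Global optimality for a fixed tree [1]). *For every $\boldsymbol\mu_B\in\mathbb R^d$, every layout $T$ and every greedy fit $\boldsymbol G_\star$ given by Eq. (3):*

$$
\mathcal J_B(\boldsymbol G_\star)=\min_{\boldsymbol G\in\mathcal G_T}\mathcal J_B(\boldsymbol G).
$$

The complete proof is in Section 6.1 of the appendix. For comparison, the proof in [1, Sec. 7.1] has five parts:

1. Reduce the objective to the root coordinate.
2. Tabulate the four outputs of a node to obtain the optimum $F(A,B)=\max\{A,B,(A+B)/\sqrt2\}$ for input magnitudes $A,B$, and check that $F$ is monotone.
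3. Introduce the set of reachable values of each subtree and its largest magnitude $A_v$.
4. Prove $A_v=F(A_\ell,A_r)$ by an upper bound and an attainability argument, using the independence of the two subtrees.
5. Show by induction that greedy fitting attains each $A_v$.

We do the first part in one line, by applying the orthogonality of $\boldsymbol H$ before minimizing. The other four are replaced by an induction on the single inequality in Eq. (5). It needs no formula for the optimum, no reachable sets and no attainability argument.

Since the individual angles are never evaluated, the proof gives more. Call an angle set *symmetric* if, for each of its angles $\theta$, it contains an angle congruent to $-\theta$ modulo $\pi$.

**Corollary 1** (Other trees and angle sets). *Fix any binary tree with $d\ge2$ leaves and two children per internal node, whose root forwards coordinate 1. Let $\boldsymbol H$ be any orthogonal matrix with first row $\mathbf 1_d^\top/\sqrt d$. If each internal node has its own finite, nonempty, symmetric angle set, then for every $\boldsymbol\mu_B$, every greedy fit minimizes $\mathcal J_B$ over all admissible assignments.*

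For instance, this covers the uniform grids $\{k\pi/m:0\le k<m\}$, with $m$ allowed to vary between nodes. For the proof, see Section 6.2 of the appendix. Section 6.3 shows what happens without symmetry.

## 5. Conclusion and Limitations

The greedy fit of TRQ is optimal because every competing angle has an admissible reflection that agrees in sign with the greedy inputs. As in [1], the guarantee concerns the mean-flatness objective for a fixed tree. It does not address the choice of layout, and it does not assert that the realized quantization error is minimized.

## 6. Appendix

### 6.1. Proof of Theorem 1

*Proof.* Fix any angle assignment, with matrix $\boldsymbol G$ and forwarded values $z_v$. Since $\boldsymbol G$ and $\boldsymbol H$ are orthogonal and $\mathbf 1_d^\top=(\sqrt d,0,\ldots,0)\boldsymbol H$:

$$
\mathcal J_B(\boldsymbol G)=\min_{c\in\mathbb R}\|\boldsymbol\mu_B\boldsymbol G-(c\sqrt d,0,\ldots,0)\|_2^2=\|\boldsymbol\mu_B\|_2^2-z_{\rm root}^2. \tag{4}
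$$

It therefore suffices to show that $|z_v|\le|z_v^\star|$ at every node. Equality holds at the leaves. Suppose the claim holds at the children $\ell,r$ of $v$. Choose $\varphi\in\{\pm\theta_v,\ \pi\pm\theta_v\}$ so that $z_\ell^\star\cos\varphi$ and $z_r^\star\sin\varphi$ are both nonnegative. Then:

$$
|z_v|\;\le\;|z_\ell^\star|\,|\cos\theta_v|+|z_r^\star|\,|\sin\theta_v|\;=\;z_\ell^\star\cos\varphi+z_r^\star\sin\varphi\;\le\;|z_v^\star|. \tag{5}
$$

The first step is the triangle inequality with the induction hypothesis. The last holds because $\varphi$ is congruent modulo $\pi$ to an angle in $\Theta$, so $z_\ell^\star\cos\varphi+z_r^\star\sin\varphi$ is, up to sign, one of the candidates in Eq. (3). ∎

### 6.2. Proof of Corollary 1

*Proof.* Equation (4) uses only orthogonality and the first row of $\boldsymbol H$. The induction does not use the shape of the tree. In Eq. (5), $\varphi\equiv\pm\theta_v\pmod\pi$, so by symmetry $\varphi$ is congruent modulo $\pi$ to an angle admissible at $v$. The proof of Theorem 1 therefore applies as written. ∎

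### 6.3. Additional Results

This section is not needed for Theorem 1. If we delete $3\pi/4$ from $\Theta$ in the example of Section 4.1, greedy fitting sends $(4,-4)$ to the root and reaches magnitude $4$. The competitor is still admissible and reaches $7/\sqrt2>4$. Such a failure occurs for every finite asymmetric set that offers a choice of angle.

**Proposition 1** (Necessity of symmetry). *Let $d=4$, with pairs $(1,2)$, $(3,4)$ and then $(1,3)$. Suppose all three nodes use a finite set $\Theta'\subset[0,\pi)$ of at least two angles that is not symmetric. Then there is a block mean for which no greedy fit minimizes $\mathcal J_B$.*

*Proof.* Choose $\theta\in\Theta'$ such that no angle of $\Theta'$ is congruent to $-\theta$ modulo $\pi$. Then:

$$
\kappa:=\max_{\psi\in\Theta'}|\cos(\theta+\psi)|<1.
$$

Write the smallest and largest angles of $\Theta'$ as $m-\gamma$ and $m+\gamma$, where $0<\gamma<\pi/2$. For $0<\eta<\min\{\gamma,\pi/2-\gamma\}$, set $p=\sin(\gamma+\eta)$ and $q=\sin(\gamma-\eta)$, so that $p>q>0$. Since $q/p\to1$ as $\eta\to0$, we may fix $\eta$ with $q>\kappa p$.

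On the pair $\boldsymbol u=(-\sin(m-\eta),\,\cos(m-\eta))$, the angle $\psi$ forwards $\sin(\psi-m+\eta)$. Over $\Theta'$, its magnitude is uniquely maximized at $\psi=m+\gamma$, where the value is $p$. At $\psi=m-\gamma$ the value is $-q$.

Take $\boldsymbol\mu_B=(\boldsymbol u\cos\theta,\,-\boldsymbol u\sin\theta)$. Every greedy fit sends $(p\cos\theta,\,-p\sin\theta)$ to the root, so $|z^\star_{\rm root}|=\kappa p$. The assignment $(m+\gamma,\ m-\gamma,\ \theta)$ sends $(p\cos\theta,\,q\sin\theta)$ to the root and gives:

$$
z_{\rm root}=p\cos^2\theta+q\sin^2\theta\ge q>\kappa p.
$$

By Eq. (4), this assignment has a strictly smaller objective. ∎
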